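# A short proof of the factor 2 gap for local minima in the minmax regret minimum spanning tree problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Kasperski, Makuchowski and Zieliński showed that, for every $\varepsilon>0$, a 1-exchange local minimum of the minmax regret minimum spanning tree problem can have a maximal regret of at least $2-\varepsilon$ times the optimum, even if all the cost intervals are $[0,1]$. This note gives a simpler proof. The instance consists of a tree and two disjoint cycles, and the local minimum is the tree itself. The same argument shows that the graph can be taken simple and planar, and the local minimum strict.

**Keywords** spanning tree · minmax regret · interval data · local search

## 1 Preliminaries

Let $G=(V,E)$ be a connected undirected graph and let $\mathcal T$ be the set of its spanning trees, regarded as sets of edges. For $T\in\mathcal T$ we write $G-T$ for the graph $(V,E\setminus T)$. The number of its connected components, isolated nodes included, is denoted by $\kappa(G-T)$.

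We will use two elementary facts about *forests*, that is, acyclic sets of edges. Every forest of $G$ extends to a spanning tree of $G$. A largest forest in a graph with $n$ nodes and $q$ components has $n-q$ edges.

## 2 Minmax regret problem with the cost intervals $[0,1]$

Suppose that each edge has an interval of possible costs. A *scenario* $S$ selects one cost from every interval, and $F(T,S)$ is the resulting total cost of a tree $T$. The *maximal regret* of $T$ is

$$Z(T)=\max_{S}\ \max_{T'\in\mathcal T}\ \{F(T,S)-F(T',S)\}.$$

The *minmax regret minimum spanning tree problem* [9] asks for a tree attaining $OPT=\min_{T\in\mathcal T}Z(T)$.

When all the intervals are $[0,1]$, this is the central tree problem of Deo [5], as observed in [1]. The maximal regret is then given by the following known formula (see, e.g., the proof of Proposition 1 in [8]), which we prove for completeness.

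**Proposition 1** *If all the cost intervals are $[0,1]$, then for every $T\in\mathcal T$*

$$Z(T)=\max_{T'\in\mathcal T}|T'\setminus T|=|V|-\kappa(G-T).\tag{1}$$

*Proof* The common edges of $T$ and $T'$ cancel, so $F(T,S)-F(T',S)\le|T\setminus T'|=|T'\setminus T|$. Equality holds when the edges of $T$ cost 1 and all the others cost 0. This gives the first equation. Each set $T'\setminus T$ is a forest of $G-T$, and each forest of $G-T$ extends to some $T'\in\mathcal T$. Hence the maximum in (1) is the size of a largest forest of $G-T$. ∎

## 3 Previous results on the problem

The problem is strongly NP-hard [1,2], and so is its special case with the intervals $[0,1]$ [1,4]. A recent result shows that this case is also NP-hard to approximate within a factor of 1.0025 [8]. On the positive side, a minimum spanning tree for the midpoints of the intervals has a maximal regret of at most $2\,OPT$ [7]. Local search has been applied to the central tree problem in [3] and to general intervals in [6].

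The result proved again here is Theorem 1 of Kasperski, Makuchowski and Zieliński [6], and theirs is the only earlier proof known to us. It attaches a path to a complete graph, joining each inner node of the path to the clique once and each of its two end nodes twice. A spanning tree $T$, specified by a drawing, is then chosen so that $G-T$ is connected and stays connected after the deletion of any edge. Thus $T$ and all its neighbors have the largest possible regret, $|V|-1$. A second tree does about twice as well, because its removal isolates the nodes of the path.

From [6] we keep the idea of counting components and the idea of a good tree that isolates the nodes of a path. The simplification comes from no longer asking $G-T$ to be connected. We can then start from the tree and add its complement, which is just two cycles. The clique, the special end nodes, the choice of a suitable tree inside the clique and the check that the remaining graph is 2-edge-connected all disappear.

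## 4 The quality of local minima

### 4.1 Neighborhood function and a bad local minimum

The *1-exchange neighborhood* of $T\in\mathcal T$ is $N(T)=\{T_1\in\mathcal T: |T\setminus T_1|=1\}$. The tree $T$ is a *local minimum* if $Z(T_1)\ge Z(T)$ for all $T_1\in N(T)$. It is a *strict* local minimum if all these inequalities are strict.

Fix $k\ge3$ and let $T$ be the tree formed by $k$ paths $h\,a_i\,b_i$, $i=1,\dots,k$, with a common end $h$. Let $G$ be obtained from $T$ by adding the two cycles

$$A=a_1a_2\dots a_ka_1,\qquad B=b_1b_2\dots b_kb_1,$$

and give every edge the interval $[0,1]$ (see Figure 1). The graph $G$ is simple and has $2k+1$ nodes. It is planar, since $A$ and $B$ can be drawn as concentric circles around $h$.

```
   (a)  [      h       ]          (b)  [      h       ]
        |    |    |    |               |    :    :    :
     ...a1...a2...a3...a4...        ...a1...a2...a3...a4...
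        |    |    |    |               |    |    |    |
     ...b1...b2...b3...b4...        ...b1---b2---b3---b4...
```

**Fig. 1** The graph $G$ for $k=4$, with (a) the tree $T$ and (b) the tree $R$ in solid lines. The node $h$ is drawn as a bar, and each of the two rows closes into a cycle.

The graph $G-T$ has three components, namely $h$, $A$ and $B$. So $Z(T)=2k-2$ by (1). A move from $T$ changes $G-T$ by deleting one edge and inserting one edge of $T$. The deleted edge lies on a cycle, so no component splits. The inserted edge joins two different components, so they merge. Hence every neighbor of $T$ has regret $2k-1$, and $T$ is a strict local minimum.

Now let $R$ be the spanning tree formed by the path $b_1b_2\dots b_k$, the edges $\{a_i,b_i\}$ for $i=1,\dots,k$, and the edge $\{h,a_1\}$. The graph $G-R$ has $k$ components, with the node sets

$$\{h,a_1,\dots,a_k\},\quad\{b_1,b_k\},\quad\{b_2\},\ \dots,\ \{b_{k-1}\}.$$

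So $OPT\le Z(R)=k+1$ by (1). The same formula gives $OPT>0$, as $G$ has more than one spanning tree. Therefore

$$\frac{Z(T)}{OPT}\ \ge\ \frac{2k-2}{k+1}\ =\ 2-\frac4{k+1}.$$

Choosing $k\ge\max\{3,4/\varepsilon\}$ completes the proof of the following theorem.

**Theorem 1** *For every $\varepsilon>0$ there is an instance, with all the cost intervals equal to $[0,1]$ and with $OPT>0$, that has a 1-exchange local minimum $T$ satisfying $Z(T)\ge(2-\varepsilon)\,OPT$. Moreover, the graph can be taken simple and planar, and the local minimum strict.*

The first sentence is the theorem of [6]. Planarity and strictness are additional properties: the graphs in [6] contain large cliques, and the local minimum there has the same regret as all its neighbors.

### 4.2 Dependence of the instance on $\varepsilon$

One might hope to simplify the proof further by giving a single instance with ratio 2. The next observation, which is not needed for Theorem 1, rules this out for the intervals $[0,1]$.

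**Proposition 2** *If all the cost intervals are $[0,1]$ and $OPT>0$, then every 1-exchange local minimum $T$ satisfies $Z(T)\le2\,OPT-1$.*

*Proof* Let $Q$ be an optimal tree. By (1), $OPT$ is a positive integer, so the claim holds if $T=Q$. Otherwise choose $e\in Q\setminus T$. The cycle in $T\cup\{e\}$ contains an edge $f\notin Q$, and $T_1=(T\cup\{e\})\setminus\{f\}$ belongs to $N(T)$. Applying (1) to $Q$, we get

$$|Q\setminus T_1|=|Q\setminus T|-1=|T\setminus Q|-1\le OPT-1.$$

Hence every $T'\in\mathcal T$ satisfies

$$|T'\setminus T_1|\le|T'\setminus Q|+|Q\setminus T_1|\le2\,OPT-1,$$

and so $Z(T)\le Z(T_1)\le2\,OPT-1$. ∎

The instances of [6] attain this bound exactly. Those of Section 4.1 satisfy $Z(T)\ge2\,OPT-4$, so they attain it up to an additive constant.

## 5 Conclusions

A tree together with two disjoint cycles suffices to show that 1-exchange local minima can be asymptotically twice as bad as the optimum when all the cost intervals are $[0,1]$. The proof comes down to three component counts. Removing the local minimum leaves three components, removing any of its neighbors leaves two, and removing a better tree leaves $k$. Since the local minimum is strict, it also traps a 1-exchange descent that accepts moves of equal regret.
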